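# The limits of multi-resolution subsampling for logistic classification under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-resolution subsampling fits a classifier from a pilot sample of size $r_0$, a Poisson subsample of expected size $r$, and $m$ averages over all $n$ observations. We determine how accurate any such method can be. We consider the logistic loss with a fixed number $d\ge3$ of parameters, a possibly misspecified but nondegenerate model, and covariates with a bounded moment of order $q>2$. The averages are trusted only up to their standard errors. If $m$ exceeds a constant, $m\le r$, and $r$ is at most polynomial in $r_0$, the minimax squared error, in probability, has order
$$\frac1n+\frac{1}{r\,r_0^{\,q-1}\,m^{\gamma}},\qquad \gamma=\min\Big\{\frac{2q-1}{d-2},\frac{2q-2}{d-3}\Big\},$$
up to a factor $\log m$ when $d=2q+1$. For fixed $m$ we also find the exact cost, in order of magnitude, of two existing design choices: inclusion probabilities that grow at most linearly in the covariates, and never sampling the well-classified region.

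## 1 Introduction

Fitting a linear classifier to a very large dataset usually takes many passes through the data. Subsampling replaces them by one pass that retains $r$ of the $n$ observations. Local case-control sampling (Fithian and Hastie, 2014) and $A$- and $L$-optimal subsampling (Wang et al., 2018) use a pilot sample of size $r_0$ to choose the inclusion probabilities. Their squared error has order $1/r$.

The same pass can also compute averages. Chen, Dette and Yu (2024) build multi-resolution optimal subsampling (MROSS) on this observation. They replace the points that the pilot classifies correctly with a large margin by two centroids. They sample the other points with $A$- or $L$-optimal probabilities and correct the subsample by an average of the pilot score. Their theory assumes four moments and a tail condition, which they verify for sub-Gaussian covariates. They report smaller gains for heavy-tailed covariates, and they point to trade-offs between the pilot size, the subsample size and the number of summaries.

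Summaries are known to improve the rate as well as the constant. With one full-data gradient, Su and Wang (2024) obtain squared error $O_P(n^{-1}+r^{-2})$, so a subsample of size $r\gg\sqrt n$ is fully efficient; see also Lumley (2018) and Su et al. (2023). Higher-order Taylor and polynomial summaries are standard in Bayesian computation (Bardenet et al., 2017; Huggins et al., 2017; Quiroz et al., 2019). The closest lower bounds that we know concern other tasks. Johndrow et al. (2020) bound the cost of subsampling Markov chains with control variates. Li et al. (2022) find, up to logarithms, the memory needed to evaluate the hinge loss in fixed dimension. These results do not say how far the rate can be improved by the best joint choice of summaries, probabilities and estimator.

**Our contribution:** We answer this question for the logistic loss in fixed dimension under $q>2$ moments, allowing misspecification. The summaries are arbitrary pilot-dependent averages, trusted up to their standard errors. Theorems 1 and 2 give the rate in the abstract, for $m$ above a constant and $m\le r\le r_0^A$ with $A$ fixed. It has three consequences.

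Firstly, the moment order limits what the pilot can contribute. Under four moments, the best subsampling error with a fixed number of summaries is $1/(rr_0^3)$. If $r=r_0$, a size of order $n^{1/4}$ is then necessary and sufficient for the full-data rate.

Secondly, further summaries help only polynomially, although the loss is analytic. The exponent changes form at $d=2q+1$, the one dimension in which our bounds differ by a factor $\log m$.

Thirdly, the optimal rate is attained by sampling in proportion to $\|X\|^q$, without regard to labels or margins. For fixed $m$, Theorem 3 shows how much is lost by probabilities that grow more slowly, and by leaving the well-classified region unsampled.

The upper bounds for fixed $m$ use familiar Taylor control variates. The main new parts are the lower bounds and the sharp dependence on $m$.

## 2 Problem setups

### 2.1 Linear classification

Let $X\in\mathbb R^d$, $d\ge3$, have first component $1$, and let $Y\in\{-1,+1\}$. The vector $Z=YX$ determines $(X,Y)$ and satisfies $\|Z\|=\|X\|\ge1$. We observe independent copies $Z_1,\dots,Z_n$ with law $P$. We write $Pf$ and $P_nf$ for the population and sample means of $f$.

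Let $\phi(t)=\log(1+e^{-t})$, and define the scores
$$\psi_\theta(z)=\dot\phi(z^\top\theta)z,\qquad \Psi(\theta)=P\psi_\theta .$$
The target $\theta_t=\theta_t(P)$ minimizes $\mathbb E\phi(Z^\top\theta)$. The Hessian at $\theta_t$ is denoted by $H$.

**Condition 1.** The minimizer exists, $\mathbb E\|X\|^q\le K$, $\|\theta_t\|\le K$ and $\lambda_{\min}(H)\ge1/K$. The slope part of $\theta_t$ has norm at least $1/K$.

Here $q>2$ is fixed, and $K$ is a fixed constant that is sufficiently large in terms of $d$ and $q$. We call this class of distributions $\mathcal P_q$. For $q=4$ it is a uniform version of the moment and nondegeneracy assumptions of Chen et al. (2024). Like them, we do not assume that the logistic model is correct. We do not impose their tail condition.

### 2.2 Multi-resolution subsampling framework

A *procedure* has three steps.

1. It sees a random seed and an independent pilot sample of size $r_0\le n$ from $P$. Denote these together by $\mathcal D$. From $\mathcal D$ it chooses measurable functions $g(z)\in\mathbb R^m$ and $\pi(z)\in[0,1]$.
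2. It scans the data. It keeps $Z_i$ if $\delta_i=1$, where the $\delta_i$ are conditionally independent Bernoulli$(\pi(Z_i))$ variables. It also records a value $T$ for the average $P_ng$.
3. It returns any function $\tilde\theta$ of $\mathcal D$, $T$ and the retained observations.

Let $\hat\theta$ minimize the logistic loss on the pilot, with $\hat\theta=0$ if there is no unique minimizer. Let $\hat H$ be the pilot Hessian at $\hat\theta$.

**Condition 2.** $\mathbb E\sum_{i=1}^n\pi(Z_i)\le r$ for every $P\in\mathcal P_q$.

**Condition 3.** For every $a\in\mathbb R^m$,
$$\mathbb E\big[\{a^\top(T-P_ng)\}^2\mid\mathcal D\big]\le n^{-1}\operatorname{var}_P(a^\top g).$$

We judge a procedure by its worst performance over $P\in\mathcal P_q$ and over records $T$ satisfying Condition 3. Thus an average is trusted up to its own standard error, much as in the statistical query model of Kearns (1998).

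Some such convention is needed for $m$ to have a meaning. If $j(z)$ indexes the cells of an arbitrarily fine finite partition, the exact average of the single function $(n+1)^{-j(z)}$ reveals every cell count. Our lower bounds do not cover this use of digits. They involve only two records, the sample mean $P_ng$ and its noise-free version $Pg$. Our upper bounds hold for every record allowed by Condition 3.

MROSS uses $m=O(d)$ averages, including the sums and counts behind its centroids. Its probabilities are normalized by a full-data average, which can be recorded as one more summary. If this normalizer and $\lambda_{\min}(\hat H)$ are bounded below, its subsample can be produced by thinning one drawn with $\pi(z)=\min(1,\Lambda r\|z\|/n)$, for a constant $\Lambda$. This changes $r$ by a constant factor.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on quantities declared fixed.

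## 3 Limits of multi-resolution subsampling

Define
$$\gamma=\min\Big\{\frac{2q-1}{d-2},\frac{2q-2}{d-3}\Big\},\qquad 
e_m=\begin{cases}m^{-\gamma},&d\ne2q+1,\\ m^{-\gamma}\log m,&d=2q+1.\end{cases}$$
The second fraction is infinite for $d=3$. The first is strictly smaller exactly when $d<2q+1$.

### 3.1 A lower bound for all procedures

**Theorem 1.** There is $c>0$ such that the following holds for all sufficiently large $r_0$, all $n\ge r_0$ and all $r,m\ge1$. For every procedure satisfying Condition 2, there are a finitely supported $P\in\mathcal P_q$ and a record $T\in\{P_ng,Pg\}$ with
$$\mathbb P\Big(\|\tilde\theta-\theta_t\|^2\ge c\Big\{\frac1n+\frac1{(r+m)\,r_0^{\,q-1}m^\gamma}\Big\}\Big)\ge\frac15 .$$

The difficult observations have norm $R\gtrsim\sqrt{r_0}$, so the pilot leaves their margins uncertain by at least a constant. The moment bound allows them total probability $R^{-q}$. They are then unlikely to appear in the pilot, but they can move $\theta_t$ by $R^{1-q}$. The proof perturbs their distribution without changing any of the $m$ averages.

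The two fractions in $\gamma$ come from two configurations. In the first, these observations are spread over all hyperplanes compatible with the pilot. In the second, half of them lie near the true hyperplane, and the other half mask their contribution to the summaries.

### 3.2 Optimal summary statistics

For a matching procedure, we approximate $\psi_\theta(z)$ by $\mathcal B(\theta)^\top g(z)$ on a ball $\|\theta-\hat\theta\|\le\rho$, where $\mathcal B(\theta)$ is an $m\times d$ matrix. Write
$$\aleph_\theta(z)=\psi_\theta(z)-\mathcal B(\theta)^\top g(z)$$
for the residual.

The simplest choice is the *Taylor summary*. Put $J=\lceil q\rceil-1$, and let $g(z)$ list the distinct entries of
$$\phi^{(j)}(z^\top\hat\theta)\,z^{\otimes j}\,\mathbb I(\rho\|z\|\le1),\qquad j=1,\dots,J.$$
There are $m_T=\binom{d+J}{J}-1$ of them. Choose $\mathcal B(\theta)$ to give the Taylor polynomial of $\psi_\theta(z)$ of degree $J-1$ about $\hat\theta$ when $\rho\|z\|\le1$. Since $J\ge q-1$,
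$$\|\aleph_\theta(z)\|\lesssim\|z\|\min\{1,(\rho\|z\|)^{q-1}\}.\tag{3.1}$$

A larger summary improves the square of this bound by the factor $e_m$, up to the truncation at $1$.

**Proposition 1.** Fix $A\ge1$. There is $m_0=m_0(d,q,A)$ such that the following holds for large $r_0$. Suppose that $m_0\le m\le r_0^A$, $\rho\le r_0^{-1/4}$, $\|\hat\theta\|\le2K$, and the slope part of $\hat\theta$ has norm at least $1/(2K)$. Then there are a random bounded function $g$ and random matrices $\mathcal B(\theta)$, not depending on $P$, such that
$$\mathbb E\|\aleph_\theta(z)\|^2\lesssim\|z\|^2\min\{1,e_m(\rho\|z\|)^{2q-2}\}\tag{3.2}$$
for every $z$ and every $\theta$ with $\|\theta-\hat\theta\|\le\rho$. The expectation is over the seed.

The construction expands the score in a Fourier series in the direction of the slope. It records the low frequencies exactly and a random projection of the higher ones. This is the approach of Mathé (1991) to randomized approximation, used here with the sign sketch of Alon et al. (1999). The exponent $\gamma$ reflects the fact that the score varies only near a hyperplane, which gives it an extra half derivative in $L^2$.

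## 4 A rate-optimal procedure

### 4.1 Algorithm and error bound

The estimated score below is accurate at each fixed $\theta$. To avoid needing a uniform bound, we round the Newton iterates to a randomly shifted grid, a device of Saks and Zhou (1999). Put $q_0=\min(1,q-2)$ and $\tau=r_0^{-q_0/15}$.

> **Algorithm 1.**
>
> **Input.** A constant $D\ge1$ and a target squared error $\Delta^2$.
>
> 1. **Pilot.** Compute $\hat\theta$ and $\hat H$. Put $\rho=D/\sqrt{r_0}$, and choose $g$ and $\mathcal B$ as in Section 3.2.
> 2. **Scan.** Record $T$ and sample with $\pi(z)=\min\{1,r\|z\|^q/(Kn)\}$.
> 3. **Score.** For $\|\theta-\hat\theta\|\le\rho$, define
> $$\tilde\Psi(\theta)=\mathcal B(\theta)^\top T+\frac1n\sum_{i:\delta_i=1}\frac{\aleph_\theta(Z_i)}{\pi(Z_i)},\qquad \mathcal N(\theta)=\theta-\hat H^{-1}\tilde\Psi(\theta).$$
> 4. **Solve.** Put $h_j=\rho\tau^j$ and $j_*=\min\{j\ge0:\tau^2h_j\le\Delta\}$. Let $U$ be uniform on $[0,1]^d$, drawn as an independent part of the seed. Let $[\cdot]_j$ round to the nearest point of $h_j(\mathbb Z^d+U)$. Start at $\theta^{(0)}=\hat\theta$ and set $\theta^{(j)}=[\mathcal N(\theta^{(j-1)})]_j$ for $1\le j\le j_*$.
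>
> **Output.** $\tilde\theta=\mathcal N(\theta^{(j_*)})$, or $0$ if any step is undefined.

**Theorem 2.** Fix $A\ge1$ and $\alpha\in(0,1)$. Let $r_0\le n$ be sufficiently large, $1\le r\le r_0^A$ and $m_0\le m\le r_0^A$. Run Algorithm 1 with the summary of Proposition 1, a sufficiently large constant $D$, and
$$\Delta^2=\frac1n+\frac{e_m}{r\,r_0^{\,q-1}}.$$
Then Condition 2 holds, and there is a constant $c'$ such that
$$\mathbb P(\|\tilde\theta-\theta_t\|^2>c'\Delta^2)\le\alpha$$
for all $P\in\mathcal P_q$ and all records satisfying Condition 3.

Suppose also that $P$ is fixed, $T=P_ng$, $r_0\to\infty$ and $n\Delta^2\to1$. If $D\to\infty$ slowly enough, then $\tilde\theta$ has the same expansion as the full-data estimator:
$$\tilde\theta-\theta_t=-H^{-1}P_n\psi_{\theta_t}+o_P(n^{-1/2}).$$

Both statements hold for the Taylor summary, with $m=m_T$ and $e_m$ replaced by $1$.

Theorems 1 and 2 match when $m\le r$, apart from the logarithm at $d=2q+1$. In particular, take $r_0=r$. With a fixed number $m\ge m_T$ of summaries, the rate $1/n$ is attainable if and only if $r\gtrsim n^{1/q}$. With $m=r$ and $d\neq 2q+1$, the threshold is $n^{1/(q+\gamma)}$.

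**Remark 1.** Misspecification is essential to the second term of Theorem 1. If the logistic model is correct and $n\le r_0^A$, a fixed number of summaries gives the rate $1/n$ with no subsample; see Section S.6. The distributions in the lower bound are nevertheless within total variation distance $r_0^{-q/2}$ of a correct logistic model.

### 4.2 The cost of restricted inclusion probabilities

Fix $p\in[0,q]$ and $\Lambda\ge1$. For a threshold $C\in[1,\infty]$, which may depend on the sample sizes, consider procedures with
$$\pi(z)\le\frac{\Lambda r}{n}\,\|z\|^p\,\mathbb I(z^\top\hat\theta\le C).\tag{4.1}$$
Uniform sampling has $p=0$ and $C=\infty$. Under the provisos of Section 2.2, $A$- and $L$-optimal sampling satisfy (4.1) with $p=1$. MROSS also has a finite $C$. Put
$$\Delta_{p,C}^2=\frac1n+\frac1{r_0^{\,q-1}}\Big\{\frac1{1+r\,r_0^{(p-q)/2}}+\frac1{C^{2q-2}}\Big\}.$$

**Theorem 3.** Fix $m$, and let $r_0\le n$ be sufficiently large.

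(a) For every procedure satisfying (4.1), there are $P\in\mathcal P_q$ and $T\in\{P_ng,Pg\}$ such that $\|\tilde\theta-\theta_t\|^2\gtrsim\Delta_{p,C}^2$ with probability at least $1/5$. The lower bound $r_0^{1-q}C^{2-2q}$ holds even if every observation with $z^\top\hat\theta\le C$ is retained.

(b) Fix $A\ge1$ and $\alpha\in(0,1)$. If $m\ge m_T$ and $1\le r\le r_0^A$, some procedure satisfying (4.1) and Condition 2 has $\|\tilde\theta-\theta_t\|^2\lesssim\Delta_{p,C}^2$ with probability at least $1-\alpha$, uniformly under Conditions 1 and 3.

**Example 1.** Take $q=4$, a fixed $m\ge m_T$ and $r\le r_0^A$. The minimax squared error has the order of $1/n$ plus the following term.

| Inclusion probabilities | Additional squared error |
|---|---|
| $O(r/n)$, including uniform sampling | $r_0^{-3}/(1+rr_0^{-2})$ |
| $O(r\lVert z\rVert/n)$, including $A$- and $L$-optimal sampling | $r_0^{-3}/(1+rr_0^{-3/2})$ |
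| Arbitrary, but zero beyond margin $C$ | $r_0^{-3}(r^{-1}+C^{-6})$ |
| Arbitrary | $r_0^{-3}r^{-1}$ |

The Taylor summary alone already gives the term $r_0^{-3}$. In the worst case, an $A$- or $L$-optimal subsample cannot improve this order until $r$ exceeds $r_0^{3/2}$. Condition 7(iii) of Chen et al. (2024) forces $C\le\frac12\log r_0$ for large $r_0$. With such a threshold, no subsample improves on the summary by more than a factor of order $\log^6r_0$. To retain the term $r_0^{-3}r^{-1}$, the threshold must have order at least $r^{1/6}$.

## 5 Concluding remarks

Under a moment condition, the observations that cannot be summarized are those whose margins the pilot cannot determine. They have large norms, and they may appear to be classified correctly with high confidence. This explains why the rate-optimal design samples by norm and why a partition by pilot margin creates an error floor.

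The results are worst-case statements in fixed dimension. The Fourier summary is designed to prove sharpness, and we make no claim about its practical speed. Methods that update their design during the scan, such as stochastic gradient descent, lie outside the framework. We leave open the logarithm at $d=2q+1$, the exact rate when $m\gg r$, and the dependence on a growing $m$ in Theorem 3.

## Supplementary material

We use the bounds $|\dot\phi(t)|\le\min(1,e^{-t})$ and $|\phi^{(j)}(t)|\lesssim e^{-|t|}$ for $j\ge2$. Both $|\ddot\phi|$ and $|\phi^{(3)}|$ are at most $1$. Throughout, $r_0$ is sufficiently large.

### S.1 A perturbation that preserves the summaries

Fix $k\in\{1,\dots,d-2\}$, $L\ge1$ and positive integers $M,N$. For $v=(v_1,v')$ and $u=(u_1,u')$ in $\mathbb R\times\mathbb R^{k-1}$, put
$$t_u(v)=L(v_1+u_1+v'\cdot u').$$
Let $\nu$ be the uniform law on $\mathcal V=[-k-1,1]\times[0,1]^{k-1}$.

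Draw *background sites* $V_1,\dots,V_M$ from $\nu$, and draw $u$ uniformly from $[0,1]^k$, all independently. Given these, draw *band sites* $V_{M+1},\dots,V_{M+N}$ independently and uniformly from $\{v\in\mathcal V:|t_u(v)|\le1\}$. Write $t_j=t_u(V_j)$.

The band has volume $2/L$, and $t_j$ is uniform on $[-1,1]$ at a band site. Averaging over $u_1$ shows that a band site has marginal Lebesgue density at most $1$. It is independent of the background sites.

Let $\kappa(t)=\dot\phi(t+1)-\dot\phi(t)$. Then $0<\kappa<1$ and $\kappa(t)\asymp e^{-|t|}$.

**Lemma S.1.** There is $c_0=c_0(k)>0$ with the following property. Let $0<\eta\le1/4$, let $h:\mathcal V\to\mathbb R^m$ be measurable, and let $\mathcal U\subset\mathcal V$ satisfy $\nu(\mathcal U)\le\eta$. Suppose that
$$\max(M/L,1/\eta)\le N\le M,\qquad m\le\eta M,\qquad mN\le\eta ML^{k-1}.\tag{S.1}$$
With probability $1-O(\eta^{1/4})$, there is $w\in\mathbb R^{M+N}$ such that $w_j=0$ whenever $V_j\in\mathcal U$, and
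$$\sum_jw_jh(V_j)=0,\quad \|w\|^2\le2N,\quad \sum_jw_j\kappa(t_j)\ge c_0N,\quad \sum_j|w_j|\kappa(t_j)\le2N.\tag{S.2}$$

*Proof.* **Step 1: a smoothing inequality.** Subtract from $\kappa$ its $L^2[-1,1]$ projection onto polynomials of degree less than $k$. Extend the result by zero and multiply it by a positive constant to obtain $\omega$ with $|\omega|\le1$. Since $\kappa$ is not a polynomial on $[-1,1]$,
$$4c_0:=\tfrac12\int\omega\kappa\in(0,1].$$
The vanishing moments give $|\hat\omega(s)|\lesssim\min(1,|s|^k)$, and hence $|\hat\omega(s)|^2\lesssim|s|^{k-1}$.

For bounded $f$ supported in $\mathcal V$, we claim that
$$\int_{\mathbb R^k}\Big|\int\omega(t_u(v))f(v)\,dv\Big|^2du\lesssim L^{-k-1}\int f^2.\tag{S.3}$$
This is the usual smoothing property of the Radon transform (Natterer, 1986). To verify it, take the Fourier transform of the inner integral in $u_1$. At frequency $s$ it equals $L^{-1}\hat\omega(s/L)\hat f(-s,-su')$. By Plancherel's identity and the substitution $y=su'$, the left side of (S.3) is a constant times
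$$L^{-2}\iint|\hat\omega(s/L)|^2|s|^{1-k}|\hat f(-s,-y)|^2\,dy\,ds\lesssim L^{-k-1}\int f^2 .$$

**Step 2: regular points.** Replace $h$ by zero on $\mathcal U$. This is harmless because $w$ will vanish at sites in $\mathcal U$. Put
$$G=\sum_{j\le M}h(V_j)h(V_j)^\top,\qquad b=\frac m{M\sqrt\eta}\le\sqrt\eta,$$
and let $G^+$ be the pseudoinverse. Call $v$ *regular* if $v\notin\mathcal U$, $h(v)$ lies in the range of $G$, and $h(v)^\top G^+h(v)\le b$.

Take an independent $V_0\sim\nu$, and put $h_0=h(V_0)$ and $\ell=h_0^\top(G+h_0h_0^\top)^+h_0$. The $M+1$ leverages of this form are exchangeable and sum to at most $m$. Hence $\mathbb E\ell\le m/M$.

If $h_0$ is outside the range of $G$, then $\ell=1$. Otherwise $\ell=y/(1+y)$ with $y=h_0^\top G^+h_0$. Thus an irregular $V_0\notin\mathcal U$ has $\ell>b/2$. By Markov's inequality, $V_0$ is irregular with probability at most $\eta+2\sqrt\eta$. By the marginal density bound, the expected number of irregular band sites is $O(\sqrt\eta N)$.

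**Step 3: construction.** Put $f(v)=(G^+)^{1/2}h(v)\mathbb I(v\text{ regular})$, so that $\|f\|^2\le b$. Let $\zeta=\sum_{j>M}\omega(t_j)f(V_j)$, and define
$$w_j=\begin{cases}-h(V_j)^\top(G^+)^{1/2}\zeta,&j\le M,\\ \omega(t_j)\mathbb I(V_j\text{ regular}),&j>M.\end{cases}$$
This vector vanishes at sites in $\mathcal U$. The range condition gives
$$\sum_{j\le M}w_jh(V_j)=-G^{1/2}\zeta=-\sum_{j>M}w_jh(V_j),\qquad \sum_{j\le M}w_j^2=\|\zeta\|^2 .$$

**Step 4: estimates.** Condition on the background sites, which determine $f$. Given $u$, the terms of $\zeta$ are independent with mean $(L/2)\int\omega(t_u(v))f(v)\,dv$. Apply (S.3) to each coordinate of $f$ and use (S.1). This yields
$$\mathbb E\|\zeta\|^2\lesssim b(N+N^2L^{1-k})\le2\sqrt\eta N .$$
Also $\mathbb E\sum_{j\le M}\kappa(t_j)^2\lesssim M/L\le N$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{j\le M}|w_j|\kappa(t_j)\lesssim\eta^{1/4}N.$$
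Finally, $\sum_{j>M}\omega(t_j)\kappa(t_j)$ has mean $4c_0N$ and variance at most $N\le\eta N^2$.

Therefore the following hold together with probability $1-O(\eta^{1/4})$:

- $\|\zeta\|^2\le N$;
- $\sum_{j\le M}|w_j|\kappa(t_j)\le c_0N$;
- at most $c_0N$ band sites are irregular;
- $\sum_{j>M}\omega(t_j)\kappa(t_j)\ge3c_0N$.

These imply (S.2). ∎

### S.2 A general lower bound

Fix $\eta$ so that the probability in Lemma S.1 is at least $0.99$ for every $k\le d-2$. For a sufficiently small fixed $c_1\in(0,1)$, put
$$\rho=c_1/\sqrt{r_0},\qquad R=L/\rho,\qquad\mu=R^{-q},\qquad S=M+N.$$
Let $P^u$ be the correctly specified logistic model with non-constant covariates uniform on $\{-1,1\}^{d-1}$ and parameter
$$\vartheta(u)=(0,1,\rho u,0,\dots,0).$$
To each site $v$ attach two *far points* with label $+1$:
$$z^i(v)=(1,Lv_1+i,R,Rv',0,\dots,0),\qquad i=0,1.$$
They satisfy $\|z^i(v)\|\asymp R$ and $z^i(v)^\top\vartheta(u)=t_u(v)+i$.

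For a given procedure, define
$$\lambda(v)=\frac{n\mu}S\max_{i=0,1}\pi(z^i(v)),\qquad\mathcal U=\{v:\lambda(v)>1\}.$$
Let $\mathbb P_0$ denote the law of $\mathcal D$ when the pilot is drawn from $P^0$.

**Lemma S.2.** Suppose that (S.1) holds and $\mathbb P_0\{\nu(\mathcal U)\le\eta\}\ge0.49$. Then for some finitely supported $P\in\mathcal P_q$, with record $T=Pg$,
$$\|\tilde\theta-\theta_t\|^2\gtrsim r_0^{1-q}L^{2-2q}N/M^2$$
with probability at least $1/5$.

*Proof.* **Step 1: the distributions.** Consider $P=(1-\mu)P^u+\mu Q$, where $Q$ is any law on the far points. Its $q$th moment is bounded by a constant. Its score at $\vartheta(u)$ has norm $O(\mu R)$. Because of the component $P^u$, its risk is uniformly strongly convex on the unit ball about $\vartheta(u)$. Hence
$$\|\theta_t(P)-\vartheta(u)\|\lesssim R^{1-q}.\tag{S.4}$$
These constants depend only on $d$ and $q$, so $P\in\mathcal P_q$.

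Draw $u$ and the sites as in Section S.1. For $\xi\in[-1,1]^S$, let $P_\xi$ be the mixture in which $Q$ gives masses $(1-\xi_j)/(2S)$ and $(1+\xi_j)/(2S)$ to $z^0(V_j)$ and $z^1(V_j)$. Draw the $\xi_j$ independently with density proportional to $(1-4x^2)^2$ on $[-1/2,1/2]$.

**Step 2: the pilot.** The Kullback–Leibler divergence between $P^u$ and $P^0$ is $O(\rho^2)$. Thus the pilot laws under $P_\xi$ and $P^0$ are at total variation distance at most $r_0\mu+O(c_1)\le0.02$. Here $r_0\mu\to0$ because $q>2$.

At a cost of $0.02$ in probability, we may therefore draw the pilot from $P^0$. The design is then independent of $u$, the sites and $\xi$. Apply Lemma S.1 conditionally on $\mathcal D$, with
$$h(v)=g(z^1(v))-g(z^0(v)).$$
With probability at least $0.49\times0.99$, we obtain $w$ satisfying (S.2). Condition on such values of $\mathcal D$, $u$ and the sites. For a small fixed $\varepsilon\le1/4$, put
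$$\xi'=\xi+\varepsilon w/\sqrt{2N}.$$
Then $\|\xi'-\xi\|\le\varepsilon$ and $P_{\xi'}g=P_\xi g$.

**Step 3: the targets are separated.** Let $\theta=\theta_t(P_\xi)$. By (S.4), every far margin at $\theta$ differs from its value at $\vartheta(u)$ by $O(R^{2-q})$. Therefore
$$\dot\phi(z^1(V_j)^\top\theta)-\dot\phi(z^0(V_j)^\top\theta)=\kappa(t_j)\{1+O(R^{2-q})\}.$$
Since $P_\xi\psi_\theta=0$, the third coordinate of $P_{\xi'}\psi_\theta$ equals
$$\frac{\mu R\varepsilon}{2S\sqrt{2N}}\sum_jw_j\kappa(t_j)\{1+O(R^{2-q})\}\gtrsim\frac{\varepsilon R^{1-q}\sqrt N}{M}.$$
The inequality uses the last two parts of (S.2) and $R^{2-q}\to0$. The population score is $K$-Lipschitz. Consequently
$$\|\theta_t(P_{\xi'})-\theta_t(P_\xi)\|\ge2\Delta_0$$
for a deterministic $\Delta_0\asymp\varepsilon R^{1-q}\sqrt N/M$.

**Step 4: the subsamples are close.** Enlarge the subsample by retaining both far points of a site with the larger of their two inclusion probabilities. Also reveal their site index. The original subsample is a thinning of this one.

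For a single observation, the probabilities of non-selection and of selecting any point from $P^u$ do not depend on $\xi$. The two outcomes at site $j$ have probabilities $\lambda(V_j)(1\pm\xi_j)/(2n)$. Since $w$ vanishes on $\mathcal U$, the chi-square divergence for one observation is
$$\frac1n\sum_j\lambda(V_j)\frac{(\xi_j'-\xi_j)^2}{1-\xi_j^2}\le\frac{4\varepsilon^2}{3n}.$$
By Pinsker's inequality, the two subsample laws are at total variation distance at most $\varepsilon$.

**Step 5: averaging.** Let $s(\xi)$ be the conditional probability that $\|\tilde\theta-\theta_t(P_\xi)\|<\Delta_0$. The two records agree, so Steps 3 and 4 give $s(\xi)+s(\xi')\le1+\varepsilon$.

The square root of the prior density of $\xi_j$ is Lipschitz and compactly supported. The squared Hellinger distance between the product laws of $\xi$ and $\xi'$ is therefore $O(\varepsilon^2)$. Thus $\mathbb Es(\xi')\ge\mathbb Es(\xi)-O(\varepsilon)$, and $\mathbb Es(\xi)\le0.51$ for small $\varepsilon$.

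The average failure probability in the original experiment is at least
$$0.49\times0.99\times0.49-0.02>1/5.$$
Some $P_\xi$ therefore has failure probability at least $1/5$. ∎

### S.3 Proof of Theorem 1

Consider $\bar P=(1-\mu)P^0+\mu\bar Q$, where $\bar Q$ is the law of $z^i(V)$ for $V\sim\nu$ and an independent fair bit $i$. It belongs to $\mathcal P_q$ by Step 1 above, and
$$n\bar P\pi\ge(S/2)\int\lambda\,d\nu.$$
Its pilot law dominates $(1-\mu)^{r_0}\ge1/2$ times the pilot law under $P^0$. Condition 2 therefore gives $\mathbb E_0\int\lambda\,d\nu\le4r/M$.

Take $k=d-2$ and $M=\lceil8(r+m)/\eta^2\rceil$. Markov's inequality gives $\mathbb P_0\{\nu(\mathcal U)\le\eta\}\ge1/2$. We apply Lemma S.2 with two choices.

(i) Let $L=(2m/\eta)^{1/k}$ and $N=\lceil M/L\rceil$. Then $M/L\ge4/\eta$ and $mN\le2mM/L=\eta ML^{k-1}$, so (S.1) holds. The lower bound has order
$$r_0^{1-q}\,m^{-(2q-1)/k}/(r+m).$$

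(ii) If $k\ge2$, let $L=(m/\eta)^{1/(k-1)}$ and $N=M$. Again (S.1) holds. The lower bound has order
$$r_0^{1-q}\,m^{-(2q-2)/(k-1)}/(r+m).$$

For the term $1/n$, take $T=P_ng$ and two logistic models with the covariates of $P^0$. Let their parameters be $\vartheta(0)$ and a point at distance $c/\sqrt n$ from it. For small $c$, the laws of all $n+r_0\le2n$ observations are at total variation distance at most $1/2$. Every estimator then errs by at least $c/(2\sqrt n)$ with probability at least $1/4$ under one of the models.

The largest of these bounds gives the theorem. ∎

### S.4 Proof of Proposition 1

Put $k=d-2$, $F=\dot\phi$ and, in this section, $L=\rho\|z\|$. Let $m'=\lfloor m/m_0\rfloor$. We approximate $F(z^\top\theta)$ by a linear combination of $O(m')$ features of $z$, with mean squared error $O(e_mL^{2q-2})$. The constant in the feature count depends only on $d$, $q$ and $A$.

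This suffices. Multiply the features by the coordinates of $z$, and set them to zero where $e_mL^{2q-2}>1$. The result is bounded, satisfies (3.2), and has at most $m$ components if $m_0\ge3$ is large enough.

**Step 1: removing intercept and scale.** Let $\hat\beta$ be the pilot slope. Let the columns of $Q$ be an orthonormal basis of its orthogonal complement in $\mathbb R^{d-1}$. Every $\theta$ in the ball can be written as
$$\theta=\big(\theta_1,\ s(\hat\beta+2\rho Qu)\big),\qquad |\theta_1-\hat\theta_1|\le\rho,\quad|s-1|\le2K\rho\le\tfrac12,\quad\|u\|\le1.$$
For $z=(y,z')$ we have $z^\top\theta=y\theta_1+sx$, where $x=z'\cdot(\hat\beta+2\rho Qu)$.

Fix an integer $I\ge q+2A\gamma$. The pure $I$th derivatives of $F(y\theta_1+sx)$ in $\theta_1$ and in $s$ are bounded uniformly in $x$, because $F^{(I)}$ decays exponentially. Lagrange interpolation in $(\theta_1,s)$ on an equally spaced $I\times I$ grid therefore has error $O(\rho^I)$. Moreover,
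$$\rho^{2I}\le\rho^{2q-2}r_0^{-A\gamma}\le L^{2q-2}m^{-\gamma}.$$
The interpolation weights are bounded and do not depend on $z$. It remains to treat each of the $I^2$ nodes. At a node the function has the form $F(t+a^\top u)$, where $t$ and $a$ depend on $z$ and $\|a\|\le3L$.

**Step 2: smoothness.** Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Let $p_z(u)$ be the Taylor polynomial of $F(t+a^\top u)$ of degree $I-1$ at $u=0$. Include the coefficients of $\mathbb I(L\le1)p_z$ among the features, and put
$$f(u)=\chi(u)\{F(t+a^\top u)-\mathbb I(L\le1)p_z(u)\}.$$
Regard $f$ as a function on the standard torus, with Fourier series $\sum_{l\in\mathbb Z^k}c_l(z)e^{\mathrm il^\top u}$. We claim that
$$\|f\|_\infty\lesssim1,\qquad\|f\|_{C^I}\lesssim L^I,\qquad\sum_l\|l\|^{2q-1}|c_l|^2\lesssim L^{2q-2}.\tag{S.5}$$

For $L\le1$, all derivatives of $f$ up to order $I$ are $O(L^I)$, which proves the claim.

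For $L>1$, the first two bounds are immediate. If $a\neq0$, integrating first in the direction of $a$ gives
$$\int_{\|u\|\le2}|F^{(i)}(t+a^\top u)|^2du\lesssim\|a\|^{-1},\qquad i\ge1.$$
Thus a derivative of order $i\ge1$ of $F(t+a^\top u)$ has squared $L^2$ norm $O(L^{2i-1})$ on this ball. This is also true when $a=0$. The Leibniz rule and Parseval's identity yield
$$\sum_l\|l\|^{2j}|c_l|^2\lesssim L^{2j-1},\qquad j\in\{1,I\}.$$
Hölder's inequality gives the same bound at $j=q-1/2$, proving (S.5).

**Step 3: truncation.** Put $\Omega=m^{\gamma/(2q-2)}$ and
$$f_\Omega(u)=\sum_l\chi(l/\Omega)c_le^{\mathrm il^\top u}.$$
This is the convolution of the periodic function $f$ with a Schwartz kernel at scale $1/\Omega$. The kernel has integral one, and all its higher moments vanish. Taylor's theorem and (S.5) give
$$\|f-f_\Omega\|_\infty^2\lesssim\min\{1,(L/\Omega)^{2I}\}\le L^{2q-2}m^{-\gamma}.$$

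**Step 4: random projection.** Include the real and imaginary parts of $c_l(z)$ for $\|l\|\le (m')^{1/k}$. This uses $O(m')$ features. For the remaining frequencies $(m')^{1/k}<\|l\|\le2\Omega$, put
$$x_l(u)=\|l\|^{1/2-q}e^{\mathrm il^\top u},\qquad y_l(z)=\|l\|^{q-1/2}\chi(l/\Omega)c_l(z).$$
Draw independent random signs $\sigma_{jl}$. Include the real and imaginary parts of $\sum_l\sigma_{jl}y_l(z)$ for $j=1,\dots,m'$. The quantity
$$\frac1{m'}\sum_{j=1}^{m'}\Big(\sum_l\sigma_{jl}x_l(u)\Big)\Big(\sum_l\sigma_{jl}y_l(z)\Big)$$
is linear in these features. Its mean is $\sum_lx_ly_l$, the remaining part of $f_\Omega(u)$. Its variance is at most
$$\frac{2\|x\|^2\|y\|^2}{m'}\lesssim\frac{L^{2q-2}}m\sum_{(m')^{1/k}<\|l\|\le2\Omega}\|l\|^{1-2q}.$$
The last sum, divided by $m$, is

- $O(m^{-(2q-1)/k})$ if $k<2q-1$;
- $O(m^{-1}\log m)$ if $k=2q-1$;
- $O(\Omega^{k+1-2q}/m)=O(m^{-(2q-2)/(k-1)})$ if $k>2q-1$, since then $\Omega^{k-1}=m$.

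Each is $O(e_m)$. Taking the real part of the approximation cannot increase its error. ∎

### S.5 Proof of Theorem 2

Condition 2 follows from $nP\pi\le r\,\mathbb E\|Z\|^q/K\le r$.

**Step 1: the pilot.** Since $\|z\|\ge1$,
$$\big\|\{\ddot\phi(z^\top\theta)-\ddot\phi(z^\top\theta')\}zz^\top\big\|\le\|z\|^q\|\theta-\theta'\|^{q_0}.\tag{S.6}$$
For independent centered variables and $1\le s\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_i\xi_i|^s\le2\sum_i\mathbb E|\xi_i|^s$. Apply this entrywise with $s=1+q_0/2\le q/2$. The pilot Hessian at $\theta_t$ then differs from $H$ by $O(r_0^{-q_0/3})$ in expected norm.

By (S.6) and Markov's inequality, with probability $1-o(1)$ the pilot Hessian is within $\tau^3=r_0^{-q_0/5}$ of $H$ throughout the ball $\|\theta-\theta_t\|\le r_0^{-1/4}$. Its eigenvalues there are at least $1/(2K)$. The pilot gradient at $\theta_t$ has norm less than $\rho/(8K)$ with probability at least $1-64K^3/D^2$.

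On these events, the pilot risk on the sphere of radius $\rho/2$ about $\theta_t$ exceeds its value at $\theta_t$. By convexity, the event
$$E_0=\{\|\hat\theta-\theta_t\|\le\rho/2,\ \|\hat H-H\|\le\tau^3\}$$
has probability at least $1-64K^3/D^2-o(1)$, uniformly over $\mathcal P_q$. From now on we condition on a pilot in $E_0$. The hypotheses of Proposition 1 then hold.

**Step 2: the score at a fixed point.** For $\|\theta-\hat\theta\|\le\rho$,
$$\tilde\Psi(\theta)-\Psi(\theta)=(P_n-P)\psi_\theta+\mathcal B(\theta)^\top(T-P_ng)+\frac1n\sum_i\Big(\frac{\delta_i}{\pi(Z_i)}-1\Big)\aleph_\theta(Z_i).\tag{S.7}$$
The first term has second moment at most $K/n$. By Condition 3 and (3.2), the second has second moment at most
$$n^{-1}\mathbb EP\|\mathcal B(\theta)^\top g\|^2\lesssim1/n.$$
The summands of the third are independent and centered given $\mathcal D$. Since $1/\pi(z)-1\le Kn/(r\|z\|^q)$, its second moment is at most
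$$\frac Kr\,\mathbb E\frac{\|\aleph_\theta(Z)\|^2}{\|Z\|^q}\lesssim\frac{e_m\rho^{2q-2}}r.\tag{S.8}$$
These bounds also hold conditionally on $U$. Thus, for each $\theta$ in the ball that is determined by the pilot and $U$,
$$\mathbb E\|\tilde\Psi(\theta)-\Psi(\theta)\|^2\lesssim\Delta^2.\tag{S.9}$$

**Step 3: the iteration.** By (S.6), throughout this ball,
$$\|\Psi(\theta)-H(\theta-\theta_t)\|\le\tau^3\|\theta-\theta_t\|.\tag{S.10}$$
Consequently
$$\mathcal N(\theta)-\theta_t=-\hat H^{-1}\{\tilde\Psi(\theta)-\Psi(\theta)\}+O(\tau^3\|\theta-\theta_t\|).\tag{S.11}$$

Define reference points $\bar\theta_0=\hat\theta$ and $\bar\theta_j=[\theta_t]_j$ for $j\ge1$. They lie in the ball, are determined by the pilot and $U$, and satisfy $\|\bar\theta_j-\theta_t\|\le\sqrt d\,h_j$. For $j<j_*$ we have $\Delta<\tau^2h_j$. Hence (S.9) and (S.11) give
$$\mathbb E\|\mathcal N(\bar\theta_j)-\theta_t\|\lesssim\tau h_{j+1}.$$
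This error exceeds $\sqrt\tau\,h_{j+1}$ with probability $O(\sqrt\tau)$. Because the grid is shifted uniformly, $\theta_t$ lies within that distance of a rounding boundary with probability $O(\sqrt\tau)$. Outside these two events, $[\mathcal N(\bar\theta_j)]_{j+1}=\bar\theta_{j+1}$.

The number $j_*$ is bounded, because $\Delta$ is at least a fixed negative power of $r_0$. By induction, all iterates equal their reference points with probability $1-O(\sqrt\tau)$. On that event,
$$\tilde\theta-\theta_t=-\hat H^{-1}\{\tilde\Psi(\bar\theta_{j_*})-\Psi(\bar\theta_{j_*})\}+O(\tau\Delta).\tag{S.12}$$
Choose $D$ and then $c'$ large. The error bound follows from (S.9) and Markov's inequality.

**Step 4: efficiency.** If $T=P_ng$, the second term of (S.7) vanishes. If $n\Delta^2\to1$, the third is $o_P(n^{-1/2})$ by (S.8). Moreover,
$$n\,\mathbb E\|(P_n-P)(\psi_{\bar\theta_{j_*}}-\psi_{\theta_t})\|^2\lesssim\mathbb E\big[\|Z\|^2\min(1,\rho\|Z\|)^2\big]\le K\rho^{q_0}\to0 .$$
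Thus (S.12) gives the stated expansion on $E_0$ for each fixed $D$. Letting $D$ increase slowly enough makes $\mathbb P(E_0)\to1$ and preserves the expansion.

For the Taylor summary, use (3.1) in place of (3.2). ∎

### S.6 Proofs of Theorem 3 and Remark 1

**Part (a).** The term $1/n$ follows as in Section S.3. For the other terms, we apply Lemma S.2 with $k=1$.

By (4.1) and $R\ge\sqrt{r_0}$,
$$\lambda(v)\lesssim rR^{p-q}/M\le r\,r_0^{(p-q)/2}/M.$$
Take $M\asymp1+rr_0^{(p-q)/2}$, with a constant so large that $M\ge8m/\eta^2$ and $\mathcal U$ is empty. Choice (i) of Section S.3 has $L\asymp1$ and $N\asymp M$. It gives the lower bound $r_0^{1-q}/M$.

For finite $C$, take instead
$$N=\lceil1/\eta\rceil,\qquad M=mN^2,\qquad L=C+mN.$$
These satisfy (S.1). Under $P^0$, the pilot estimator is the maximum likelihood estimator in a fixed regular model. It converges to $(0,1,0,\dots,0)$, and $\sqrt{r_0}\,\hat\theta_3$ has a nondegenerate centered normal limit. Since $c_1$ is small, the event
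$$|\hat\theta_1|\le1,\qquad|\hat\theta_2|\le2,\qquad\hat\theta_3>6\rho$$
has $\mathbb P_0$-probability at least $0.49$. On it, every far point satisfies
$$z^i(v)^\top\hat\theta>-1-4L+6L>C.$$
No far point can be sampled, so $\mathcal U$ is empty. Lemma S.2 gives a lower bound of order $r_0^{1-q}C^{2-2q}$. This argument uses no restriction on $\pi$ below the threshold.

**Part (b).** Run Algorithm 1 with the Taylor summary, $\Delta=\Delta_{p,C}$, and the probabilities specified below. By Steps 1 and 3 of Section S.5, it suffices to verify (S.9).

If $rr_0^{(p-q)/2}<1$, take $\pi=0$. The last term of (S.7) is replaced by $-P_n\aleph_\theta$. By (3.1), its second moment is $O(\rho^{2q-2}+1/n)$, as required.

Otherwise take
$$\pi(z)=\min\{1,r\|z\|^p/(Kn)\}\,\mathbb I(z^\top\hat\theta\le C).$$
This satisfies (4.1) and Condition 2. Since $0\le q+p-2\le2q-2$, (3.1) implies
$$\|\aleph_\theta(z)\|^2/\|z\|^p\lesssim\rho^{q+p-2}\|z\|^q.$$
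As in (S.8), the sampled region contributes a second moment of order at most
$$\frac{\rho^{q+p-2}}r\asymp\frac{r_0^{1-q}}{r\,r_0^{(p-q)/2}}.$$

The unsampled region contributes $-P_n\{\aleph_\theta\mathbb I(z^\top\hat\theta>C)\}$. On this region,
$$\|\aleph_\theta(z)\|\lesssim(\rho/C)^{q-1}\|z\|^q.\tag{S.13}$$
Indeed, if $\rho\|z\|>C/2$, this follows from $\|\aleph_\theta(z)\|\lesssim\|z\|$. If $\rho\|z\|\le C/2$, all margins between $z^\top\hat\theta$ and $z^\top\theta$ exceed $C/2$. The bound (3.1) then improves by the factor $e^{-C/2}\lesssim C^{1-q}$.

By (S.13) and (3.1), the unsampled contribution has squared mean $O((\rho/C)^{2q-2})$ and variance $O(1/n)$. This proves (S.9). ∎

**Remark 1.** Under a correct logistic model, the truncated score
$$\Psi^\circ(\theta)=P\{\psi_\theta\mathbb I(\|Z\|\le r_0^{1/4})\}$$
vanishes at $\theta_t$. Its derivative there differs from $H$ by at most $Kr_0^{-(q-2)/4}=o(\tau^3)$. With (S.6), this shows that it satisfies (S.10).

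Use a Taylor summary with $J=\lceil2A\rceil+1$, restricted to $\|z\|\le r_0^{1/4}$. Its remainder on this set is $O(r_0^{(1-J)/4})=O(n^{-1/2})$. Hence $\mathcal B(\theta)^\top T$ satisfies (S.9) with $\Psi^\circ$ in place of $\Psi$ and $\Delta^2=1/n$. Step 3 of Section S.5 gives the claim. ∎

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58.

Bardenet, R., Doucet, A., and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *Journal of Machine Learning Research*, 18.

Chen, H., Dette, H., and Yu, J. (2024). Multi-resolution subsampling for large-scale linear classification. arXiv:2407.05691.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42.

Huggins, J., Adams, R., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Advances in Neural Information Processing Systems*, 30.

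Johndrow, J., Pillai, N., and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Li, Y., Lin, H., and Woodruff, D. (2022). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. arXiv:2211.07132.

Lumley, T. (2018). Fast generalised linear models by database sampling and one-step polishing. arXiv:1803.05165.

Mathé, P. (1991). Random approximation of Sobolev embeddings. *Journal of Complexity*, 7.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Teubner and Wiley.

Quiroz, M., Kohn, R., Villani, M., and Tran, M.-N. (2019). Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association*, 114.

Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58.

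Su, M., Wang, Q., and Wang, R. (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872.

Su, M. and Wang, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.

Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113.
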